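\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\doe}{\mathbf{X}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{\widetilde{\ell}}

\title{The norm missed by a kernel interpolant.\\ Limit laws and leave-one-out confidence regions in Sobolev spaces.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

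\begin{abstract}
We ask how much of the squared RKHS norm of a function is missed by its minimal norm interpolant on a random design, and whether the data reveal this amount. We work with a smooth function in a Sobolev space of integer order on a smooth domain of $\R^d$. We expand the mean of the missing norm to all orders, find the exact order of its variance, and prove that it is asymptotically Gaussian, apart from an explicit exception in dimension one. Outside this exception, it is almost surely equivalent to $d/k$ times a leave-one-out score, where the integer $k$ is generically equal to $1$. This gives asymptotic confidence regions that require no prior bound on the function.
\end{abstract}

\section{Introduction}

Imagine that a function $f$ has been evaluated without error on a design $\doe=\{X_1,\dots,X_n\}$, drawn independently from a distribution $\mu$ on a compact set $\X\subset\R^d$. You know that $f$ belongs to a reproducing kernel Hilbert space (RKHS) with kernel $K$ and norm $\|\cdot\|$, and you compute its interpolant $\fhat$ of minimal norm. The plug-in estimator $\|\fhat\|^2$ falls short of $\|f\|^2$ by the amount
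\[
\Delta_n=\|f\|^2-f(\doe)^\top K(\doe,\doe)^{-1}f(\doe)=\|f-\fhat\|^2,
\]
which we call the \emph{missing norm}. Can the observations tell how large it is? We show that in Sobolev spaces they can, through the leave-one-out score
\begin{equation}\label{eq:score}
L_n=\sum_{i=1}^n\ell_i,\qquad
\ell_i=\frac{\big[K(\doe,\doe)^{-1}f(\doe)\big]_i^2}{\big[K(\doe,\doe)^{-1}\big]_{ii}}.
\end{equation}
For $d\geq2$ and every smooth $f\neq0$, we prove that
\begin{equation}\label{eq:law}
\frac{\Delta_n}{L_n}\longrightarrow\frac dk\qquad\text{almost surely},
\end{equation}
where the integer $k$ equals $1$ unless $f$ satisfies a particular boundary condition. For a generic $f$, the correction to the plug-in estimator is therefore $d\,L_n$, whatever the order of the space, the shape of the domain and the density of the design.

\medskip\noindent
The question comes from the construction of global confidence regions. Cs\'aji and Horv\'ath \cite{CH22,CH26} obtain such regions in the Paley-Wiener space from an upper confidence bound on $\|f\|$. Gamboa and Roustant \cite{GR} develop this approach in the Sobolev space of order one. These bounds need quantitative prior information, such as a bound on $f$ or on its spectral tail. The conclusion of \cite{GR} points to the plug-in estimator, and to a central limit theorem, as a possible way to treat other spaces. We determine exactly when such a theorem holds for smooth functions in Sobolev spaces of integer order. Whenever it holds, the bias is much larger than the standard deviation, so that a result like \eqref{eq:law} is needed as well.

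\medskip\noindent
Earlier work on $\Delta_n$ concerns mostly its order of magnitude. The influence of smoothness and boundary conditions is the subject of superconvergence theory \cite{Sch}. Recently, Wenzel, Tokmak and Fiedler \cite{WTF} have used this theory to estimate and bound the norm from dense grids. When $f=\int K(\cdot,y)\,dy$, the quantity $\sqrt{\Delta_n}$ is an optimal quadrature error, whose order on random designs is found in \cite{KS}. In Gaussian process modelling, $\|\fhat\|^2/n$ and $L_n/n$ are the maximum likelihood and cross-validation estimators of the scale parameter, and they are compared for the Brownian kernel in \cite{NKKM}. For first-order spaces on an interval, $\Delta_n$ is a sum over spacings, to which classical methods apply \cite{Pyke}. Beyond that case, we know of no limit law for $\Delta_n$ on a random design, and of no relation such as \eqref{eq:law}. The idea of measuring what a sample has missed by deleting one point is old: it underlies Good's estimator of the missing mass \cite{Good} and Efron's identity for convex hulls \cite{Efron}.

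\medskip\noindent
Section~\ref{sec:frame} sets the framework and defines $k$. In Section~\ref{sec:local}, we show that the effect of one observation depends essentially on its neighbours only. This is the stabilization principle of geometric probability \cite{PY}. Section~\ref{sec:main} contains the limit theorems. It also shows that the generic case of \eqref{eq:law} persists, in probability, as soon as $f$ has more than half a derivative beyond the order of the space. Confidence bounds and regions are derived in Section~\ref{sec:conf}. One consequence is that, for smooth functions, regions scaled by $\|f\|$ are too wide by a factor of at least $\sqrt n$, up to logarithms. This quantifies, in the Sobolev case, the overcoverage reported in \cite{GR}. Section~\ref{sec:concl} concludes. Classical inequalities and one technical proof are gathered in the appendices.

\section{General framework}\label{sec:frame}

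\subsection{Missing norm and gains}

Let $\cH$ be an RKHS on $\X$ with a strictly positive definite kernel, and let $f\in\cH$. For a finite set $Z\subset\X$, let $V_Z$ be the subspace of functions vanishing on $Z$. The interpolation error $f-\fhat_Z$ is the orthogonal projection of $f$ onto $V_Z$. Hence
\begin{equation}\label{eq:var}
\Delta(Z):=\|f\|^2-\|\fhat_Z\|^2=\max\big\{\langle f,v\rangle^2:\ v\in V_Z,\ \|v\|\leq1\big\}.
\end{equation}
For $x\notin Z$, the orthogonal complement of $V_{Z\cup\{x\}}$ in $V_Z$ is a line. Let $e=e_{x,Z}$ be its unit vector with $e(x)>0$. Then
\begin{equation}\label{eq:repro}
v(x)=e(x)\langle e,v\rangle\qquad(v\in V_Z),
\end{equation}
and $e(x)^2$ is the power function $C_Z(x)=K(x,x)-K(x,Z)K(Z,Z)^{-1}K(Z,x)$. The \emph{gain} brought by the point $x$ is
\begin{equation}\label{eq:gain}
\ell(x,Z):=\Delta(Z)-\Delta(Z\cup\{x\})=\langle f,e\rangle^2=\frac{(f(x)-\fhat_Z(x))^2}{C_Z(x)}.
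\end{equation}
We set $\ell(x,Z)=0$ for $x\in Z$. Write $\doe^{-i}=\doe\setminus\{X_i\}$. By the cross-validation formulas of Dubrule \cite{Dub}, the term $\ell_i$ of \eqref{eq:score} equals $\ell(X_i,\doe^{-i})$. Finally, let
\[
Q_n=\int\ell(x,\doe)\,d\mu(x),\qquad q_n=\E Q_n.
\]
Exchangeability gives
\begin{equation}\label{eq:efron}
q_n=\E\Delta_n-\E\Delta_{n+1},\qquad \E L_n=n\,q_{n-1}.
\end{equation}

\subsection{The Sobolev space and the boundary index}

From now on, $\X$ is the closure of a bounded connected open set with smooth boundary, and $\mu$ has a smooth positive density on $\X$. Smooth means $C^\infty$ up to the boundary. We fix an integer $m>d/2$ and take $\cH=H^m(\X)$, with inner product
\begin{equation}\label{eq:inner}
\langle u,v\rangle=\sum_{|\beta|,|\gamma|\leq m}\int_\X a_{\beta\gamma}\,\partial^\beta u\,\partial^\gamma v\,dx.
\end{equation}
The matrix $(a_{\beta\gamma}(x))$ is smooth, symmetric and positive definite on $\X$. This includes the usual Sobolev norms and the spaces $\cH^m(\mu)$ of \cite{GR}.

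Except in Section~\ref{sec:rough}, $f$ is smooth and nonzero. Integrating by parts in $\X$, and then along $\partial\X$, gives Green's formula
\begin{equation}\label{eq:green}
\langle f,v\rangle=\int_\X g\,v\,dx+\sum_{j=0}^{m-1}\int_{\partial\X}b_j\,\partial_\nu^jv\,dS\qquad(v\in\cH).
\end{equation}
Here $\nu$ is the outer normal, and $g,b_0,\dots,b_{m-1}$ are smooth functions determined by $f$. In particular,
\begin{equation}\label{eq:top}
b_{m-1}=\sum_{|\beta|\leq m,\ |\gamma|=m}a_{\beta\gamma}\,\nu^\gamma\,\partial^\beta f .
\end{equation}
We define the \emph{index} $k$ of $f$, and an associated dimension $s$, by
\[
(k,s)=\begin{cases}
(2(m-j)-1,\ d-1)&\text{if $j$ is the largest integer with }b_j\not\equiv0,\\
(2m,\ d)&\text{if all the $b_j$ vanish.}
\end{cases}
\]
Thus $k\in\{1,3,\dots,2m-1\}\cup\{2m\}$, and $k=1$ unless \eqref{eq:top} vanishes on the whole boundary. We will see that $s$ is the dimension of the set near which the gains are large. Note that $s\geq1$ except when $d=1$ and $k<2m$.

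\paragraph{Notation.} Throughout, $n$ is large and
\[
\eps=n^{-1/d},\qquad h=\eps\log^2n,\qquad r=\eps\log^4n.
\]
The letters $c,A$ denote positive constants that do not depend on $n$, on the design or on the point considered. We write $u\lesssim v$ for $u\leq Av$, and $u\preceq v$ for $u\leq A(\log n)^Av$. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$. The norm of $L^p(\p)$ is $\|\cdot\|_p$, and constants may depend on $p$.

\section{Locality of the gains}\label{sec:local}

\subsection{A deterministic estimate}

Say that a finite set $Z$ is \emph{dense} if each point of $\X$ is within distance $h$ of $Z$. For $x\notin Z$ and an open set $U\ni x$, let $V_Z^U$ be the space of functions of $V_Z$ that vanish outside $U$. Let $e^U$ be the unit vector of $V_Z^U$ with the largest value at $x$, and put $\ell^U(x,Z)=\langle f,e^U\rangle^2$, with value $0$ if $x\in Z$. This local gain depends on $Z$ only through $Z\cap U$.

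Let $\LL=\{x\in\X:\mathrm{dist}(x,\partial\X)\leq r\}$ if $k<2m$, and $\LL=\X$ if $k=2m$.

The next lemma is a form of the exponential decay of Lagrange functions, known for quasi-uniform designs \cite{HNW}. We use the exponential weights of Combes and Thomas \cite{CT}. No separation between the design points is needed.

\begin{lem}[Localization]\label{lem:loc}
Let $Z$ be dense and $x\in\X\setminus Z$. For every open set $U$ containing the ball $B(x,r)$, we have $\|e-e^U\|\lesssim\exp(-c\log^2n)$. Furthermore, there is a constant $A_0$ such that
\[
\ell^{B(x,r)}(x,Z)\leq\phi(x):=A_0\big(r^{2m+d}+r^{k+s}\,\mathbf 1_{\LL}(x)\big).
\]
\end{lem}

\begin{proof}
For $0<\kappa\leq1$, let $\omega(y)=\exp\big(\kappa\sqrt{1+|y-x|^2/h^2}-\kappa\big)$. Then
\[
|\partial^\beta\omega^{\pm1}|\lesssim\kappa\,h^{-|\beta|}\omega^{\pm1}\qquad(1\leq|\beta|\leq m).
\]
The function $u=\omega e$ belongs to $V_Z$. By the Leibniz rule and the zeros inequality \eqref{eq:zeros},
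\[
\partial^\beta(\omega^{\pm1}u)=\omega^{\pm1}\big(\partial^\beta u+u_\beta^\pm\big),\qquad\|u_\beta^\pm\|_{L^2}\lesssim\kappa\|u\|\qquad(|\beta|\leq m).
\]
The two weights cancel in \eqref{eq:inner}. Hence $\langle\omega^{-1}u,\omega u\rangle\geq\frac12\|u\|^2$ for a small enough constant $\kappa$. The left-hand side is $\langle e,\omega^2e\rangle$, which equals $1$ by \eqref{eq:repro} since $\omega(x)=1$. Thus $\|u\|^2\leq2$.

Let $\chi$ be a smooth cutoff at scale $r$, equal to $1$ on $B(x,r/2)$ and supported in $B(x,r)$. The derivatives of order $j\leq m$ of $(1-\chi)\omega^{-1}$ are $\lesssim h^{-j}\exp(-\kappa r/(2h))$. Using \eqref{eq:zeros} again,
\[
\|e-\chi e\|=\|(1-\chi)\omega^{-1}u\|\lesssim\exp(-\kappa r/(2h)).
\]
Now $\chi e\in V_Z^U$, and by \eqref{eq:repro} the vector $e^U$ is the normalized projection of $e$ onto $V_Z^U$. Therefore $\|e-e^U\|\leq2\|e-\chi e\|$, which proves the first claim.

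For the second one, apply \eqref{eq:green} to $v=e^{B(x,r)}$. By \eqref{eq:zeros}, the square of the interior term is $\lesssim r^dh^{2m}$. The boundary terms vanish unless $k<2m$ and $x\in\LL$. By \eqref{eq:zeros} and \eqref{eq:trace}, the square of the $j$-th one is $\lesssim r^{d-1}h^{2(m-j)-1}$. This is at most $r^{k+s}$ whenever $b_j\not\equiv0$.
\end{proof}

We will use the following properties of the envelope $\phi$:
\begin{equation}\label{eq:phi}
\mu(\LL)\lesssim r^{d-s},\qquad\phi\lesssim r^{k+s},\qquad\phi\lesssim r^{k+d+1}\ \text{ outside }\LL,\qquad\int\phi\,d\mu\lesssim r^{k+d}.
\end{equation}
They imply $n\int\phi^2d\mu\preceq\eps^{2k+s}$ and $n\int\phi^4d\mu\preceq\eps^{4k+3s}$.

\subsection{Consequences for random designs}

Define the truncated gain
\[
\tl(x,Z)=\min\big(\ell^{B(x,r)}(x,Z),\,\phi(x)\big).
\]
It lies in $[0,\phi(x)]$ and depends on $Z$ only through $Z\cap B(x,r)$. Suppose that $Z$ contains a sample of size at least $n/2$ from $\mu$, or is a Poisson process with intensity $n\mu$. We can cover $\X$ by $O(n)$ balls of radius $h/2$, each of mass at least $ch^d$. So $Z$ is dense outside an event of negligible probability. Both $\ell$ and $\tl$ are bounded by $\|f\|^2$. By Lemma~\ref{lem:loc}, it follows that
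\begin{equation}\label{eq:replace}
\sup_x|\ell(x,Z)-\tl(x,Z)|\quad\text{is negligible in }L^p(\p),\text{ for every }p<\infty.
\end{equation}
In particular, $q_n\preceq\eps^{k+d}$.

\begin{lem}[Concentration]\label{lem:conc}
For every $2\leq p<\infty$,
\[
\|\Delta_n-\E\Delta_n\|_p+\|L_n-\E L_n\|_p+n\|Q_n-q_n\|_p\preceq\eps^{k+s/2}.
\]
\end{lem}

\begin{proof}
Let $X_1',\dots,X_n'$ be an independent copy of the design. Let $M$ be the largest number of these $2n$ points in a ball of radius $r$, and let $S$ be the sum of $\phi^2$ over the $2n$ points. Binomial tail bounds and \eqref{eq:phi} give $\|M\|_p\preceq1$ and $\|S\|_p\preceq\eps^{2k+s}$ for every $p$.

By \eqref{eq:BBLM}, it is enough to bound the sum over $j$ of the squared changes caused by replacing $X_j$ with $X_j'$. For $\Delta_n$, the change is $\ell(X_j,\doe^{-j})-\ell(X_j',\doe^{-j})$. The sum is thus $\lesssim S$, up to a negligible term.

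In $L_n$ and $Q_n$, we first replace $\ell$ by $\tl$, using \eqref{eq:replace}. Put $B_j=B(X_j,r)\cup B(X_j',r)$. The change of $L_n$ is at most the sum of $\phi$ over those of the $2n$ points that lie in $B_j$. By the Cauchy-Schwarz inequality, the sum of squares is at most $2M^2S$. The change of $Q_n$ is at most $\int_{B_j}\phi\,d\mu$, and the sum of squares is $\lesssim Mr^d\int\phi^2d\mu\preceq Mn^{-2}\eps^{2k+s}$.
\end{proof}

These bounds lose logarithmic factors. The next lemma will remove them. We say that a sequence $(y_n)$ \emph{has an expansion} if there are real numbers $c_0,c_1,\dots$ such that $y_n=\sum_{j<J}c_j\eps^j+O(\eps^J)$ for every $J$. If in addition $|y_n|\preceq\eps^j$, then necessarily $y_n=c_j\eps^j+O(\eps^{j+1})$.

For $\theta\in[0,1]$, let $\cP_\theta,\cP_\theta',\cP_\theta''$ be independent Poisson processes with intensities $n\theta\mu$, $n(1-\theta)\mu$ and $n(1-\theta)\mu$. Define
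\[
w_n=n\int_0^1\!\!\int\E\big[\ell(x,\cP_\theta\cup\cP_\theta')\,\ell(x,\cP_\theta\cup\cP_\theta'')\big]\,d\mu(x)\,d\theta .
\]

\begin{lem}[Expansions]\label{lem:exp}
The sequences $(q_n)$ and $(w_n)$ have expansions.
\end{lem}

The proof is given in Appendix B.

\section{Main results}\label{sec:main}

\subsection{The bias and the leave-one-out law}

\begin{prop}[Size of the missing norm]\label{prop:mean}
The sequence $(\E\Delta_n)$ has an expansion, and there is $c_k>0$ such that
\[
\E\Delta_n=c_k\,n^{-k/d}+O(n^{-(k+1)/d}),\qquad\E L_n=\frac kd\,c_k\,n^{-k/d}+O(n^{-(k+1)/d}).
\]
If $s\geq1$, then outside an event of negligible probability
\[
\big|n^{k/d}\Delta_n-c_k\big|+\Big|\frac dk\,n^{k/d}L_n-c_k\Big|\leq n^{-1/(3d)}.
\]
In particular, $\Delta_n/L_n\to d/k$ almost surely when $s\geq1$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:exp} and the bound $q_n\preceq\eps^{k+d}$, we can write $q_n=\frac kdc_k\eps^{k+d}+O(\eps^{k+d+1})$ for some real $c_k$. For dense $Z$, Equations \eqref{eq:var}, \eqref{eq:green}, \eqref{eq:zeros} and \eqref{eq:trace} give $\Delta(Z)\lesssim h$. Hence $\E\Delta_n\to0$, and $\E\Delta_n=\sum_{l\geq n}q_l$ by \eqref{eq:efron}. For $j\geq1$, the Euler-Maclaurin formula shows that $\sum_{l\geq n}l^{-1-j/d}$ has an expansion with leading term $\frac dj\eps^j$. This yields the expansion of $\E\Delta_n$. The formula for $\E L_n$ follows from \eqref{eq:efron}.

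Let us show that $c_k>0$. Suppose first that $k=2(m-j)-1$. Take a maximal $2\eps$-separated family $(x_i)$ in $\partial\X$. Let $\chi\geq0$ be smooth, supported in the open unit ball and equal to $1$ near $0$. Put
\[
v_i(y)=\chi\Big(\frac{y-x_i}\eps\Big)\Big(\frac{\mathrm{dist}(y,\partial\X)}\eps\Big)^j .
\]
These functions have disjoint supports, so they are orthogonal, and $\|v_i\|^2\lesssim\eps^{d-2m}$. Their normal derivatives of order less than $j$ vanish on $\partial\X$. Thus \eqref{eq:green} gives
\[
|\langle f,v_i\rangle|\geq\eps^{d-1-j}\big(c|b_j(x_i)|-O(\eps)\big).
\]
With probability at least $c$, the support of $v_i$ contains no design point, and then $v_i\in V_{\doe}$. Bessel's inequality gives $\E\Delta_n\geq c\sum_i\langle f,v_i\rangle^2/\|v_i\|^2$. Dividing by $\eps^k$ and letting $n\to\infty$, we obtain
\begin{equation}\label{eq:lower}
c_k\geq c\int_{\partial\X}b_j^2\,dS>0,
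\end{equation}
where $c$ does not depend on $f$. If $k=2m$, we use the bumps $\chi((y-x_i)/\eps)$ on a maximal $2\eps$-separated family in $\X$. The same argument gives $c_k\geq c\int g^2$, and $g\not\equiv0$ because $\int gf=\|f\|^2$.

If $s\geq1$, the deviation bound follows from Lemma~\ref{lem:conc} and Markov's inequality with $p$ arbitrarily large. The Borel-Cantelli lemma concludes.
\end{proof}

\subsection{Variance and central limit theorem}

\begin{prop}[Fluctuations of the plug-in estimator]\label{prop:clt}
There is $\sigma>0$ such that
\[
\Var\,\|\fhat\|^2=\Var\,\Delta_n\sim\sigma^2\,n^{-(2k+s)/d}.
\]
The variable $(\Delta_n-\E\Delta_n)/\sqrt{\Var\,\Delta_n}$ converges in distribution to $\mathcal N(0,1)$ if and only if $d\geq2$ or $k=2m$. In that case, its Kolmogorov distance to $\mathcal N(0,1)$ is $\preceq n^{-s/(5d)}$.
\end{prop}

\begin{proof}
\emph{Step 1: a martingale.} Let $u_i(x)=\E[\ell(x,\doe^{-i})\mid X_1,\dots,X_{i-1}]$. As $\Delta_n=\Delta(\doe^{-i})-\ell(X_i,\doe^{-i})$, the martingale differences of $\E\Delta_n-\Delta_n$ are
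\[
\xi_i=u_i(X_i)-\int u_i\,d\mu .
\]
The sum of their conditional variances is $W-W'$, where
\[
W=\sum_i\int u_i^2\,d\mu,\qquad W'=\sum_i\Big(\int u_i\,d\mu\Big)^2 .
\]
Each $\int u_i\,d\mu$ is a conditional expectation of a copy of $Q_{n-1}$. Lemma~\ref{lem:conc} with $p=4$ therefore gives
\begin{equation}\label{eq:Wprime}
\|W'-nq_{n-1}^2\|_2\preceq\eps^{2k+d+s/2}.
\end{equation}
In $W$ and $\xi_i$, we may replace $\ell$ by $\tl$ at a negligible cost. Then $0\leq u_i\leq\phi$, and resampling $X_j$ changes $W$ by at most $n\int_{B_j}\phi^2d\mu$, with $B_j$ as in Lemma~\ref{lem:conc}. By the Cauchy-Schwarz inequality, $\E(\int_{B_j}\phi^2d\mu)^2\lesssim r^{2d}\int\phi^4d\mu$. Using \eqref{eq:BBLM} with $p=2$, we get
\begin{equation}\label{eq:W}
\Var\,W+\sum_i\E\xi_i^4\preceq n\int\phi^4d\mu\preceq\eps^{4k+3s}.
\end{equation}

\emph{Step 2: the form of the variance.} After the same replacement,
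\[
\E u_i(x)^2=\E\big[\tl(x,Y\cup Y')\,\tl(x,Y\cup Y'')\big],
\]
where $Y,Y',Y''$ are independent samples of sizes $i-1$, $n-i$ and $n-i$. For $\theta\in[\frac{i-1}n,\frac in]$, compare their restrictions to $B(x,r)$ with those of $\cP_\theta,\cP_\theta',\cP_\theta''$. By \eqref{eq:lecam}, the total variation distance is $\lesssim nr^{2d}+r^d\preceq\eps^d$. Hence
\[
|\E W-w_n|\preceq\eps^d\,n\int\phi^2d\mu\preceq\eps^{2k+s+d}.
\]
Since $d+s/2\geq s+1/2$, this and \eqref{eq:Wprime} give
\[
\Var\,\Delta_n=\E(W-W')=w_n-nq_{n-1}^2+O(\eps^{2k+s+1/3}).
\]
The sequence $w_n-nq_{n-1}^2$ has an expansion by Lemma~\ref{lem:exp}, and $\Var\,\Delta_n\preceq\eps^{2k+s}$ by Lemma~\ref{lem:conc}. Consequently, for some $\sigma\geq0$,
\begin{equation}\label{eq:sigma}
\Var\,\Delta_n=\sigma^2\eps^{2k+s}+O(\eps^{2k+s+1/3}).
\end{equation}

\emph{Step 3: $\sigma$ is positive.} Since $c_k>0$, we have $q_N-q_{2N}\geq cN^{-1-k/d}$ for large $N$. This difference is a sum of $N$ consecutive increments. So there are infinitely many $n$ with
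\[
q_{n-2}-q_{n-1}\geq c\,\eps^{k+2d}.
\]
Fix such an $n$. Let $Z$ be a sample of size $n-2$, and set
\[
G(x,y)=\E\big[\ell(x,Z)-\ell(x,Z\cup\{y\})\big].
\]
The integral of $G$ is $q_{n-2}-q_{n-1}$. Moreover, $G$ differs from $\E[\Delta_n\mid X_1=x,X_2=y]$ by functions of a single variable. The second-order term in the Hoeffding decomposition of $\Delta_n$ is therefore the doubly centered kernel $G^\circ$ (see Appendix A).

By \eqref{eq:replace}, $|G(x,y)|\leq\phi(x)\mathbf 1_{|x-y|<r}$ up to a negligible term. Consider
\[
\Sigma=\{(x,y):\ x\in\LL,\ |x-y|<r\},\qquad\mu^{\otimes2}(\Sigma)\lesssim r^{2d-s}.
\]
By \eqref{eq:phi}, the integral of $|G|$ outside $\Sigma$ is $\lesssim r^{k+2d+1}$. The marginals of $G$ are $\lesssim r^{k+s+d}$ in absolute value, so the integral of $|G-G^\circ|$ on $\Sigma$ is $\lesssim r^{k+3d}$. Both bounds are $o(\eps^{k+2d})$. Hence $\int_\Sigma G^\circ d\mu^{\otimes2}\geq c\,\eps^{k+2d}$. Now \eqref{eq:hoeff} and the Cauchy-Schwarz inequality give
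\[
\Var\,\Delta_n\geq c\,n^2\,\frac{\eps^{2k+4d}}{r^{2d-s}}\geq\frac{c\,\eps^{2k+s}}{(\log n)^{8d}} .
\]
As this holds for infinitely many $n$, we cannot have $\sigma=0$ in \eqref{eq:sigma}.

\emph{Step 4: the limit.} By \eqref{eq:Wprime} and \eqref{eq:W},
\[
\frac{\sum_i\E\xi_i^4+\Var(W-W')}{(\Var\,\Delta_n)^2}\preceq\eps^s+\eps^{2d-s}\leq2\eps^s .
\]
If $s\geq1$, Inequality \eqref{eq:HB} gives the Gaussian limit and the rate. If $s=0$, the standardized variable is bounded below by $-\E\Delta_n/\sqrt{\Var\,\Delta_n}$, which tends to the finite number $-c_k/\sigma$. It cannot converge to $\mathcal N(0,1)$.
\end{proof}

\subsection{Assuming less regularity on $f$}\label{sec:rough}

If $f\in H^{m+\tau}(\X)$ with $\tau>1/2$, Formula \eqref{eq:top} still defines $b_{m-1}\in L^2(\partial\X)$, by the trace theorem. The functions for which $b_{m-1}\neq0$ form a dense open subset of $H^{m+\tau}(\X)$.

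\begin{prop}[The generic law]\label{prop:rough}
Let $d\geq2$, $\tau>1/2$ and $f\in H^{m+\tau}(\X)$ with $b_{m-1}\neq0$. Then $\Delta_n/L_n\to d$ in probability.
\end{prop}

\begin{proof}
We display the dependence on the function, and note that $\sqrt{\Delta_n(\cdot)}$ and $\sqrt{L_n(\cdot)}$ are seminorms. Fix $1/2<\tau'<\min(\tau,1)$. We first prove that, with constants independent of $\psi$,
\begin{equation}\label{eq:rough}
\E\Delta_n(\psi)+\E L_n(\psi)\preceq\eps\,\|\psi\|_{H^{m+\tau'}}^2 .
\end{equation}
Let $\|\psi\|_{H^{m+\tau'}}=1$. Extend $\psi$ to $\R^d$ and cut its Fourier transform at frequency $1/h$. This gives $\psi=\psi_0+\psi_1$, with
\[
\|\psi_0\|\lesssim h^{\tau'},\qquad\|\psi_1\|_{H^{m+1}}\lesssim h^{\tau'-1},\qquad\|\psi_1\|_{H^{m+\tau'}}\lesssim1 .
\]
Suppose that $\|v\|\lesssim1$ and $\|v\|_{H^{m-1}}\lesssim h$. Integrate by parts once in the terms of $\langle\psi_1,v\rangle$ with $|\gamma|=m$, and use \eqref{eq:trace}. We obtain
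\[
|\langle\psi,v\rangle|\lesssim\|\psi_0\|+h\,\|\psi_1\|_{H^{m+1}}+h^{1/2}\|\psi_1\|_{H^{m+\tau'}}\lesssim h^{1/2}.
\]
Assume that all the sets $\doe^{-i}$ are dense. By \eqref{eq:var} and \eqref{eq:zeros}, we get $\Delta_n(\psi)\lesssim h$. Next, let $e_i$ be the vector $e^{B(X_i,r)}$ attached to $(X_i,\doe^{-i})$. At any point, at most $M$ of the $e_i$ are nonzero, with $M$ as in Lemma~\ref{lem:conc}. So $v=M^{-1/2}\sum_it_ie_i$ satisfies the two conditions above whenever $\sum_it_i^2=1$. Hence $\sum_i\langle\psi,e_i\rangle^2\lesssim Mh$. By Lemma~\ref{lem:loc}, this sum is $L_n(\psi)$ up to a negligible term. Density fails with negligible probability, and we always have $\Delta_n(\psi)+L_n(\psi)\lesssim n$. This proves \eqref{eq:rough}.

For smooth $\psi$, let $c_1(\psi)=\lim\E\Delta_n(\psi)/\eps$. By the Banach-Steinhaus theorem, this is a continuous quadratic form on the Fr\'echet space $C^\infty(\X)$. Consider the continuous quadratic maps from $C^\infty(\X)$ to $L^2(\p)$ given by
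\[
\eps^{-4/3}\big(\Delta_n(\psi)-c_1(\psi)\eps\big)\qquad\text{and}\qquad\eps^{-4/3}\big(d\,L_n(\psi)-c_1(\psi)\eps\big).
\]
For each $\psi$ they are bounded in $n$, by Proposition~\ref{prop:mean} and Lemma~\ref{lem:conc}. By the Banach-Steinhaus theorem again, applied to the associated bilinear maps, their $L^2(\p)$ norms are at most $A\|\psi\|^2_{H^j}$ for some fixed $A$ and $j\geq1$.

Let $f_n$ be obtained from an extension of $f$ by a Fourier cutoff at frequency $\eps^{-1/(7j)}$. Then $\|f_n\|_{H^j}^2\lesssim\eps^{-2/7}$. So both $\Delta_n(f_n)$ and $d\,L_n(f_n)$ equal $c_1(f_n)\eps+o_\p(\eps)$. Moreover, $\|f-f_n\|_{H^{m+\tau'}}$ is bounded by a positive power of $\eps$. By \eqref{eq:rough}, $\Delta_n(f-f_n)$ and $L_n(f-f_n)$ are $o_\p(\eps)$. Finally, $\liminf c_1(f_n)>0$, by \eqref{eq:lower} and the continuity of the trace. The triangle inequality for the two seminorms concludes.
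\end{proof}

\section{Confidence regions without prior bounds}\label{sec:conf}

\subsection{Confidence bounds on the norm}

Propositions~\ref{prop:mean} and \ref{prop:rough} immediately give the following bound.

\begin{cor}[Leave-one-out bound]\label{cor:norm}
Let $d\geq2$ and $t>d$. For every smooth $f$, the inequality
\[
\|\fhat\|^2\leq\|f\|^2\leq\|\fhat\|^2+t\,L_n
\]
fails with negligible probability. For $f$ as in Proposition~\ref{prop:rough}, its probability tends to $1$, and it would tend to $0$ if we took $t<d$.
\end{cor}

\begin{rem}[Estimating the index]
If $s\geq1$, Proposition~\ref{prop:mean} shows that $d\log_2(L_{\lfloor n/2\rfloor}/L_n)\to k$ almost surely. Let $\widehat k$ be the nearest positive integer. Then $d\,L_n/\widehat k$ is computed from the data alone, and its ratio to $\Delta_n$ tends to $1$ almost surely.
\end{rem}

An interval with an exact asymptotic level follows from Richardson extrapolation. Fix integers $J>2m+d/2$ and $B\geq2$. Let $\fhat_1,\dots,\fhat_J$ be the interpolants on disjoint subsamples of sizes $N,2^dN,\dots,J^dN$, and set
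\[
T=\sum_{j=1}^J\lambda_j\|\fhat_j\|^2,\qquad\lambda_j=\frac{(-1)^{J-j}j^J}{j!\,(J-j)!}.
\]
Take $N=\lfloor n/(B\sum_{j\leq J}j^d)\rfloor$, so that the design provides $B$ independent copies of $T$. Denote their mean by $\overline T$ and their unbiased empirical variance by $S_T^2$.

\begin{cor}[Exact asymptotic level]
If $f\neq0$ is smooth and $s\geq1$, then $\sqrt B\,(\overline T-\|f\|^2)/S_T$ converges in distribution to Student's law with $B-1$ degrees of freedom.
\end{cor}

\begin{proof}
For $0\leq i<J$, the sum $J!\sum_j\lambda_jj^{-i}$ is the $J$-th finite difference of $x^{J-i}$ at $0$. Hence $\sum_j\lambda_j=1$, and $\sum_j\lambda_jj^{-i}=0$ for $0<i<J$. The expansion of Proposition~\ref{prop:mean} gives $\E T=\|f\|^2+O(N^{-J/d})$. As $J>k+s/2$, Proposition~\ref{prop:clt} shows that $N^{(k+s/2)/d}(T-\|f\|^2)$ converges to a centered Gaussian law with variance $\sigma^2\sum_j\lambda_j^2j^{-2k-s}>0$. We conclude by independence and the continuous mapping theorem.
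\end{proof}

\subsection{Confidence regions for the function}

As in \cite{GR}, we consider regions of the form
\[
\Omega_z=\Big\{u\in\cH:\ \forall x\in\X,\ |u(x)-\fhat(x)|\leq z\sqrt{C_{\doe}(x)}\Big\}.
\]
In \cite{GR}, $z$ is a confidence bound on $\|f\|$. By \eqref{eq:gain}, $f\in\Omega_z$ if and only if $z\geq z_n^*$, where $(z_n^*)^2=\sup_x\ell(x,\doe)$. We have $(z_n^*)^2\leq\Delta_n$, which is the classical inequality of Golomb and Weinberger \cite{GW}. So Corollary~\ref{cor:norm} already allows $z^2=tL_n$. For smooth functions, the largest leave-one-out term gives a nearly optimal choice.

\begin{cor}[Nearly optimal width]\label{cor:region}
Let $f\neq0$ be smooth. Outside an event of negligible probability,
\[
z_n^*\preceq n^{-(k+s)/(2d)}\leq n^{-1/2}.
\]
If $s\geq1$, then outside such an event both $(z_n^*)^2$ and $\max_i\ell_i$ are within a factor $(\log n)^A$ of $n^{-(k+s)/d}$. Consequently, for any $\delta>0$, the choice $z^2=n^\delta\max_i\ell_i$ satisfies $f\in\Omega_z$ and $z\leq n^\delta z_n^*$, outside an event of negligible probability.
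\end{cor}

\begin{proof}
When all the sets $\doe^{-i}$ are dense, Lemma~\ref{lem:loc} gives $\ell(x,\doe)\leq2\phi(x)$ and $\ell_i\leq2\phi(X_i)$. This proves the upper bounds, since $k+s\geq d$.

Let $s\geq1$. By Lemma~\ref{lem:conc} and Proposition~\ref{prop:mean}, we may assume that $nQ_n$ and $L_n$ are at least $c\eps^k$. We may also assume that $\LL$ contains $\lesssim nr^{d-s}$ design points. By \eqref{eq:phi}, the complement of $\LL$ contributes $O(nr^{k+d+1})=o(\eps^k)$ to $nQ_n$ and to $L_n$. Hence $\sup_x\ell(x,\doe)$ and $\max_i\ell_i$ are both at least $c\eps^k/(nr^{d-s})$, which is $\eps^{k+s}$ up to logarithms.
\end{proof}

\subsection{The standard Sobolev space $\cH^1(0,1)$}

Let $\mu$ be uniform on $[0,1]$ and $\|f\|^2=\int_0^1(f^2+f'^2)$. Green's formula reads
\[
\langle f,v\rangle=\int_0^1(f-f'')v+f'(1)v(1)-f'(0)v(0).
\]
If $f'(0)=f'(1)=0$, as for the cosine sums used in the experiments of \cite{GR}, then $k=2$ and $s=1$. The central limit theorem holds and $\Delta_n/L_n\to1/2$. Otherwise we are in the exceptional case $s=0$. The score $L_n$ still gives a confidence bound, analogous to that of Robson and Whitlock \cite{RW} for the endpoint of a distribution.

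\begin{prop}[The exceptional case in $\cH^1(0,1)$]
Let $f$ be smooth, and put $\kappa_0=f'(0)^2$, $\kappa_1=f'(1)^2$. With $E_1,\dots,E_4$ independent standard exponential variables,
\[
(n\Delta_n,\ nL_n)\longrightarrow(\kappa_0E_1+\kappa_1E_2,\ \kappa_0E_3+\kappa_1E_4)\qquad\text{in distribution}.
\]
For $0<\alpha\leq1/2$,
\[
\lim_{n\to\infty}\p\Big(\|f\|^2\leq\|\fhat\|^2+\frac{1-\alpha}\alpha\,L_n\Big)\geq1-\alpha,
\]
with equality if exactly one of $\kappa_0,\kappa_1$ is zero.
\end{prop}

\begin{proof}
Let $D_0,\dots,D_n$ be the lengths of the successive gaps of the design. The space $V_{\doe}$ is the orthogonal sum of its subspaces supported by each gap, so \eqref{eq:var} splits accordingly. For a unit vector $v$ supported by a gap of length $D$, we have $\int|v|\leq D^{3/2}$. On the first gap, the maximum of $v(0)^2$ is $\tanh D_0$. Thus an inner gap contributes $O(D^3)$, the first one contributes $\kappa_0D_0+O(D_0^2)$, and the last one $\kappa_1D_n+O(D_n^2)$. Deleting a point merges two adjacent gaps. Therefore
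\[
\Delta_n=\kappa_0D_0+\kappa_1D_n+O_\p(n^{-2}),\qquad L_n=\kappa_0D_1+\kappa_1D_{n-1}+O_\p(n^{-2}).
\]
The four spacings, multiplied by $n$, converge to independent exponential variables \cite{Pyke}. This is the first claim.

Let $t=(1-\alpha)/\alpha\geq1$. If $\kappa_0=\kappa_1=0$, the coverage tends to $1$, because either $f=0$ or $\Delta_n/L_n\to1/2$. Otherwise, put $Y_0=E_1-tE_3$ and $Y_1=E_2-tE_4$. Each $Y_i$ is positive with probability $\alpha$. Given its sign, it is distributed as $E_1$ or as $-tE_1$. The limiting probability of failure is then
\[
\p(\kappa_0Y_0+\kappa_1Y_1>0)=\alpha^2+\alpha(1-\alpha)\Big(\frac{\kappa_0}{\kappa_0+t\kappa_1}+\frac{\kappa_1}{\kappa_1+t\kappa_0}\Big).
\]
The last bracket is at most $1$, and it equals $1$ when $\kappa_0\kappa_1=0$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

For smooth functions in Sobolev spaces of integer order, one boundary index governs the bias of the plug-in estimator of the norm, its variance and its asymptotic normality. In dimension at least two, the missing norm can be read from the inverse Gram matrix that is already used for interpolation. The largest leave-one-out term then gives a global confidence region of nearly the smallest width among those shaped by the power function.

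\medskip\noindent
Unlike those of \cite{GR}, our guarantees are asymptotic and hold for each fixed $f$. They cannot hold uniformly over smooth functions: for a given $n$, a narrow enough bump is missed by the design with probability close to one, and then $L_n=0$. We also make no claim that the corrected plug-in estimator is the most accurate estimator of the norm.

\medskip\noindent
The proofs rely on the fact that the inner product is local. They do not cover fractional orders, or Mat\'ern kernels on $\R^d$ restricted to a domain. Identity \eqref{eq:efron} holds in every RKHS, and it would be interesting to know for which kernels the ratio $\Delta_n/L_n$ has a deterministic limit.

\subsection*{Appendix A. Classical inequalities}

\paragraph{Sobolev inequalities.} Let $v\in H^m(\X)$, $m>d/2$, vanish on a finite set whose fill distance is at most $h$, with $h$ small enough. Then $\|v\|_{L^2}\lesssim h^m\|v\|_{H^m}$ \cite{NWW}. By interpolation between Sobolev norms,
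\begin{equation}\label{eq:zeros}
\|v\|_{H^j}\lesssim h^{m-j}\|v\|\qquad(0\leq j\leq m).
\end{equation}
The trace inequalities \cite[Section 1.5]{Gri} state that, for $\tau>1/2$,
\begin{equation}\label{eq:trace}
\|u\|_{L^2(\partial\X)}^2\lesssim\|u\|_{L^2}\|u\|_{H^1},\qquad\|u\|_{L^2(\partial\X)}\lesssim\|u\|_{H^\tau}.
\end{equation}

\paragraph{Functions of independent variables.} Let $F$ be a bounded function of $X_1,\dots,X_n$, and let $F_j$ be obtained by replacing $X_j$ with an independent copy. For $p\geq2$, \cite[Theorem 2]{BBLM} and Jensen's inequality give
\begin{equation}\label{eq:BBLM}
\|F-\E F\|_p^2\leq Ap\,\Big\|\sum_j(F-F_j)^2\Big\|_{p/2}.
\end{equation}
For a kernel $G$, write
\[
G^\circ(x,y)=G(x,y)-\int G(x,\cdot)\,d\mu-\int G(\cdot,y)\,d\mu+\int G\,d\mu^{\otimes2}.
\]
If $F$ is symmetric and $G(x,y)=\E[F\mid X_1=x,X_2=y]$, the orthogonality of the Hoeffding decomposition \cite{ES} gives
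\begin{equation}\label{eq:hoeff}
\Var\,F\geq\binom n2\int(G^\circ)^2\,d\mu^{\otimes2}.
\end{equation}

\paragraph{Poisson and normal approximation.} Le Cam's inequality \cite{LC} implies
\begin{equation}\label{eq:lecam}
d_{\mathrm{TV}}\big(\mathrm{Bin}(j,u),\mathrm{Poisson}(\lambda)\big)\leq ju^2+|ju-\lambda| .
\end{equation}
Let $(\xi_i)$ be martingale differences with $\sum_i\E\xi_i^2=1$, and let $\Gamma$ be the sum of their conditional variances. By \cite{HB,Hae},
\begin{equation}\label{eq:HB}
\sup_t\Big|\p\Big(\sum_i\xi_i\leq t\Big)-\p\big(\mathcal N(0,1)\leq t\big)\Big|\leq A\Big(\sum_i\E\xi_i^4+\E(\Gamma-1)^2\Big)^{1/5}.
\end{equation}

\subsection*{Appendix B. Proof of Lemma~\ref{lem:exp}}

\subsubsection*{A criterion for expansions}

A sequence $(y_n)$ has an expansion as soon as the following holds. For every $J$ and every large $N$, there is a polynomial $P_N$ of degree at most $J$ such that
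\begin{equation}\label{eq:crit}
|y_n-P_N(n^{-1/d})|\leq A_J\,N^{-(J+1/2)/d}\qquad(N\leq n\leq4N).
\end{equation}
Indeed, $P_N-P_{2N}$ is $O(N^{-(J+1/2)/d})$ at the points $n^{-1/d}$ with $2N\leq n\leq4N$. Choose $J+1$ of these points at mutual distances at least $cN^{-1/d}$. Lagrange interpolation shows that the coefficient of degree $j$ of $P_N-P_{2N}$ is $O(N^{-(J+1/2-j)/d})$. Summing over the powers of two, we see that $P_N$ converges along them to a polynomial $P$, and that $y_n=P(\eps)+O(\eps^{J+1/2})$. The polynomials obtained for different values of $J$ are necessarily compatible.

We check \eqref{eq:crit} for $y_n=nq_n$ and $y_n=nw_n$. Fix $N$ and put $R=\log^5N$. Call a family of functions of $(x,\eps)$, with $0\leq\eps\leq N^{-1/d}$, \emph{tame} if they are smooth and if, for each $j\geq0$, their derivatives of order $j$ are bounded by $A_jR^{A_j}$, uniformly in $N$ and over the family. By Taylor's formula, it suffices to show that for $N\leq n\leq4N$, the number $y_n$ is the value at $\eps=n^{-1/d}$ of a tame function of $\eps$, up to a negligible error.

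\subsubsection*{Rescaling the local gain}

Extend $f$, the $a_{\beta\gamma}$ and the density of $\mu$ smoothly to a neighbourhood of $\X$. Each point of $\X$ has a chart in which $\X$ becomes $\{x_d\geq0\}$ and $\mu$ becomes the Lebesgue measure. To build it, flatten the boundary, and then replace $x_d$ by $\int_0^{x_d}\rho(x',u)\,du$, where $\rho$ is the transported density. Around an interior point, make the second change of variables only and translate the image into $\{x_d>0\}$. The inner product keeps the form \eqref{eq:inner}, with a positive definite matrix, and we keep the same notation. By a partition of unity, it is enough to treat integrals against a smooth function $\chi$ with compact support in one chart.

For $x$ in the support of $\chi$, let $U$ be the ball of the chart with centre $x$ and radius $R\eps$. For large $N$ it contains the original ball $B(x,r)$. By Lemma~\ref{lem:loc}, we may replace $\ell$ by $\ell^U$ at a negligible cost.

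For $t\geq0$, let $D_t=\{y:|y|<R,\ y_d\geq-t\}$, and let $\zeta\subset D_t\setminus\{0\}$ be finite. Let $V$ be the space of functions of $H^m(\{y_d>-t\})$ that vanish on $\zeta$ and outside $D_t$. We equip it with the standard $H^m$ inner product $(\cdot,\cdot)$. Let $\delta$ be the normalized representer in $V$ of the evaluation at $0$. Neither $V$ nor $\delta$ depends on $(x,\eps)$. Define an operator $\mathsf A$ on $V$ and a vector $\Lambda\in V$ by
\begin{align*}
(\mathsf Au,v)&=\sum_{\beta,\gamma}\eps^{2m-|\beta|-|\gamma|}\int_{D_t}a_{\beta\gamma}(x+\eps y)\,\partial^\beta u\,\partial^\gamma v\,dy,\\
(\Lambda,v)&=\sum_{\beta,\gamma}\eps^{m-|\gamma|}\int_{D_t}(a_{\beta\gamma}\partial^\beta f)(x+\eps y)\,\partial^\gamma v\,dy .
\end{align*}
Take $t=x_d/\eps$, and let $\zeta$ be the image of $Z\cap U$ under $z\mapsto(z-x)/\eps$. The map $v\mapsto u=v((\cdot-x)/\eps)$ sends $V$ onto $V_Z^U$, with $\|u\|^2=\eps^{d-2m}(\mathsf Av,v)$ and $\langle f,u\rangle=\eps^{d-m}(\Lambda,v)$. The vector $e^U$ corresponds to a multiple of $\mathsf A^{-1}\delta$. Hence
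\[
\ell^U(x,Z)=\eps^d\,\Psi_{t,\zeta}(x,\eps),\qquad\Psi_{t,\zeta}(x,\eps):=\frac{(\Lambda,\mathsf A^{-1}\delta)^2}{(\delta,\mathsf A^{-1}\delta)} .
\]

We now treat $t$ and $\zeta$ as free parameters, and claim that the family $(\Psi_{t,\zeta})$ is tame. Only nonnegative integer powers of $\eps$ occur above, so $\mathsf A$ and $\Lambda$ are tame in the operator and vector norms. The positivity of $(a_{\beta\gamma})$ and Poincar\'e's inequality in the direction $y_d$ give
\[
(\mathsf Av,v)\geq c\sum_{|\beta|=m}\|\partial^\beta v\|_{L^2}^2\geq cR^{-2m}(v,v).
\]
So $\mathsf A^{-1}$ is tame, by repeated use of $\partial(\mathsf A^{-1})=-\mathsf A^{-1}(\partial\mathsf A)\mathsf A^{-1}$. Finally, the operator norm of $\mathsf A$ is bounded, so that $(\delta,\mathsf A^{-1}\delta)\geq c$. The claim follows.

\subsubsection*{Averaging}

Consider $q_n$ first. With respect to the unit Poisson process on $D_t$, the law of the rescaled design $\zeta$ has density
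\[
\exp(|D_t|)\,\big(1-|D_t|\eps^d\big)^{\eps^{-d}-l}\ \prod_{i=0}^{l-1}(1-i\eps^d),\qquad l=\mathrm{card}\,\zeta .
\]
Under the law of the design, the event $l>R^{d+1}$ has negligible probability, and we discard it. For $l\leq R^{d+1}$, the logarithm of the density is analytic in the variable $\eps^d$, and bounded on the complex disc of radius $R^{-2d-3}$. So the density is tame, by Cauchy's estimates. Integrating its product with $\Psi_{t,\zeta}$ under the Poisson law, we obtain a tame family $(\Phi_t)_{t\geq0}$ such that, up to a negligible error,
\[
n\,\E\,\ell(x,\doe)=\Phi_{x_d/\eps}(x,\eps)\qquad(\eps=n^{-1/d},\ N\leq n\leq4N).
\]
For $t>R$, the function $\Phi_t$ does not depend on $t$, and we call it $\Phi_\infty$. Therefore
\begin{align*}
\int_{x_d>0}\chi(x)\,\Phi_{x_d/\eps}(x,\eps)\,dx
={}&\int_{x_d>0}\chi(x)\,\Phi_\infty(x,\eps)\,dx\\
&+\eps\int_0^R\!\!\int_{\R^{d-1}}\chi(x',\eps t)\,(\Phi_t-\Phi_\infty)\big((x',\eps t),\eps\big)\,dx'\,dt .
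\end{align*}
Both terms are tame functions of $\eps$. This proves \eqref{eq:crit} for $nq_n$.

For $nw_n$, the three rescaled Poisson processes have intensities $\theta$, $1-\theta$ and $1-\theta$ on $D_t$. Their law does not depend on $\eps$. The product of two functions $\Psi_{t,\zeta}$ is tame, and so is its average over these processes and over $\theta$. Taking this average as $\Phi_t$ in the last display proves \eqref{eq:crit} for $nw_n$. \qed

\end{document}
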